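\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\St}{\widetilde{S}}

\title{Quadratic Losses Suffice:\\ Short Proofs for Mirror Descent at the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient descent is thought to remain at the \emph{edge of stability} because its own oscillations lower the sharpness. Wang and Garg recently examined this picture for \emph{mirror descent}. They showed that on a positive definite quadratic, mirror descent is gradient descent in other coordinates. They also showed that on general losses the \emph{stabilization coefficient} can have the wrong sign. We derive both results, at full strength, from the formula for the dual update on a quadratic. The first takes one line. For the second, we replace their adversarial cubic loss by a \emph{quadratic of rank two}, whose mirror sharpness is an eigenvalue of a $2\times2$ matrix. None of the auxiliary identities of the original proof is then needed, and the conclusion is stronger: the third derivative of the loss is zero rather than bounded.
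\end{abstract}

\section{Introduction}

When a neural network is trained by gradient descent with step size $\eta$, the top eigenvalue of the Hessian typically rises to $2/\eta$ and stays close to it \cite{CKLKT21}. The usual explanation of this \emph{edge of stability} (EoS) is a feedback loop. Oscillation along the top eigenvector pushes the sharpness down, with a strength $\beta$ equal to the squared norm of the gradient of the sharpness \cite{DNL23}. Since $\beta$ is a square, the feedback never points the wrong way.

How much of this survives for mirror descent? Wang and Garg \cite{WG26} define a mirror sharpness $S^\Phi$ and a coefficient $\beta^\Phi$, and give two answers. Their \emph{equivalence theorem} \cite[\S3.1]{WG26} says that a positive definite quadratic loss produces gradient descent in disguise. Their \emph{negative result} \cite[\S5.3]{WG26} says that, in dimension at least two, some loss has $\beta^\Phi<0$ at any given point where the potential $\Phi$ has a nonzero third derivative. The former is their one original result labeled a theorem. The latter supports their main conclusion and has the longer proof. We treat both.

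Our starting point is that the two answers concern the same family of losses. On a quadratic with Hessian $A$, the stabilization coefficient is still a ``square,'' but it is measured in the quadratic form $A$. To make it negative, one only has to let $A$ be indefinite.

This note contains the following:
\begin{itemize}
\item In Section~\ref{sec:gd}, we obtain the equivalence theorem from a one-line identity, with no matrix inverse and no hypothesis on $\nabla^2\Phi$ (Theorem~\ref{thm:gd}). The existing proof is already short, so the gain here is small, and we claim no new idea for it.
\item In Section~\ref{sec:negative}, we prove the negative result with a quadratic loss (Theorem~\ref{thm:negative}). This is the substantial simplification. The whole proof is Appendix~\ref{app:negative}.
\item In Section~\ref{sec:convex}, we show that nothing is lost by using a saddle: the example can be turned into a globally strongly convex loss (Corollary~\ref{cor:convex}).
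\end{itemize}

\subsection{Related Works}

\paragraph{Edge of stability}
The self-stabilization mechanism is due to \cite{DNL23}, and \cite{CDTKL24} builds it into the central flow. Steepest descent in a fixed non-Euclidean norm is studied in \cite{ICCG26,ZS26}. All the mirror descent quantities below come from \cite{WG26}, which is the closest earlier work and contains the only proof of the negative result that we know. We keep one idea from that proof, namely to look for a direction along which the third derivative of the potential has a transverse component. We use none of its lemmas.

\paragraph{Mirror descent as gradient descent}
The mechanism behind the equivalence theorem is older than \cite{WG26}. Yin \cite{Yin10} showed that the linearized Bregman method, which is mirror descent on a least squares loss with a particular potential, is gradient descent on a dual problem; see also \cite[Theorem~2.3]{HMG11}. The substitution in Theorem~\ref{thm:gd} is the one used there. Other equivalences relate mirror descent to natural gradient descent \cite{RM13} or, in continuous time, to a reparameterized gradient flow \cite{AW20}.

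\section{Background}

\paragraph{Notation}
We work on $E=\R^n$. For a $C^3$ function $f$, the vector $\nabla^3f(x)[u,v]$ is defined by $\ip{\nabla^3 f(x)[u,v]}{h}=D^3f(x)[u,v,h]$. The Bregman divergence of $f$ is $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$.

\paragraph{Mirror descent}
A \emph{mirror potential} is a differentiable, strictly convex $\Phi:E\to\R$ with bijective gradient. The inverse of $\nabla\Phi$ is $\nabla\Phi^*$, where $\Phi^*$ is the convex conjugate. Primal and dual points are always paired by $z=\nabla\Phi(x)$, and in particular $z^\star=\nabla\Phi(x^\star)$. In dual coordinates, mirror descent on a loss $L$ reads
\begin{equation}\label{eq:MD}
z_{t+1}=z_t-\eta F(z_t),\qquad F:=\nabla L\circ\nabla\Phi^*. \tag{MD}
\end{equation}

\paragraph{Sharpness and stabilization}
For these notions, $L$ and $\Phi$ are $C^3$. We write $H=\nabla^2L(x)$ and $G=\nabla^2\Phi(x)$, and we consider points where $G\succ0$.

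\begin{definition}[\cite{WG26}]
The \emph{mirror sharpness} is $S^\Phi(x)=\max\{\ip{u}{Hu}:\ip{u}{Gu}=1\}$, the top generalized eigenvalue of $(H,G)$. Put $\St=S^\Phi\circ\nabla\Phi^*$. When this eigenvalue is simple, let $u$ be a maximizer and $r=Gu$. The \emph{progressive sharpening} and \emph{stabilization coefficients} are
\[
\alpha^\Phi(z)=-\ip{\nabla\St(z)}{F(z)},\qquad
\beta^\Phi(z)=\ip{\nabla\St(z)}{D^2F(z)[r,r]}.
\]
\end{definition}

The central flow of \cite{WG26} assigns the variance $2\alpha^\Phi/\beta^\Phi$ to the oscillations at EoS, so it breaks down when $\alpha^\Phi>0>\beta^\Phi$.

By the inverse function theorem, $\Phi^*$ is $C^3$ near such a point, and $M(z):=\nabla^2\Phi^*(z)=G^{-1}$. With $r=Gu$, the equation $Hu=\lambda Gu$ becomes $HMr=\lambda r$. Therefore
\begin{equation}\label{eq:dual}
\St \text{ is the top eigenvalue of } HM,\text{ and } r \text{ is its eigenvector with } \ip{r}{Mr}=1.
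\end{equation}

\section{Mirror descent on a quadratic}\label{sec:gd}

Let $A$ be any symmetric matrix and let
\begin{equation}\label{eq:quad}
L(x)=\tfrac12\ip{x-x^\star}{A(x-x^\star)}, \qquad\text{so that}\qquad F(z)=A\bigl(\nabla\Phi^*(z)-x^\star\bigr).
\end{equation}
Both of our proofs start from this formula. If $A$ is positive semidefinite, we can split it into two factors and absorb one of them into the coordinates.

\begin{theorem}[Equivalence with gradient descent]\label{thm:gd}
Let $\Phi$ be any mirror potential, and let $L$ be as in \eqref{eq:quad} with $A=BB^\top$ and $B\in\R^{n\times m}$. Define
\[
\widehat L(y):=D_{\Phi^*}(z^\star+By,z^\star)=\Phi^*(z^\star+By)-\Phi^*(z^\star)-\ip{x^\star}{By}.
\]
If $y_t$ follows gradient descent on $\widehat L$ with step size $\eta$, then $z_t=z^\star+By_t$ follows \eqref{eq:MD}.
\end{theorem}

For $A\succ0$ and $B=A^{1/2}$, the map $y\mapsto z^\star+By$ is a bijection. Every mirror descent trajectory then arises from exactly one gradient descent trajectory, which is the equivalence theorem of \cite{WG26}. The proof (Appendix~\ref{app:gd}) is the identity $B\nabla\widehat L(y)=F(z^\star+By)$. The theorem, applied to a single step, implies this identity, so there is little left to remove.

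\section{The stabilization coefficient can be negative}\label{sec:negative}

We now keep the loss quadratic and allow $A$ one negative eigenvalue.

\begin{theorem}[A quadratic with $\beta^\Phi<0$]\label{thm:negative}
Let $n\ge2$, and let $\Phi$ be a $C^3$ mirror potential with $\nabla^2\Phi(x^\star)\succ0$ and $\nabla^3\Phi(x^\star)\ne0$. For every $S>0$ there is a quadratic loss $L$ whose mirror sharpness at $x^\star$ is a simple eigenvalue equal to $S$, and for which $\beta^\Phi(z^\star)<0$.
\end{theorem}

The negative result of \cite{WG26} asks only for a loss with bounded third derivative, and here $\nabla^3L=0$. The hypotheses are the same: the conditions $\Phi\in C^3$ and $\nabla^2\Phi(x^\star)\succ0$ are those under which $\beta^\Phi$ is defined there.

\subsection{Why a quadratic is enough}

Put $w=\nabla^3\Phi^*(z^\star)[r,r]$. For a quadratic loss, the two vectors in the definition of $\beta^\Phi$ turn out to be $\nabla\St=Sw$ and $D^2F[r,r]=Aw$. Thus
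\begin{equation}\label{eq:square}
\beta^\Phi(z^\star)=S\,\ip{w}{Aw}.
\end{equation}
It remains to choose $r$ so that $w$ has a transverse component, and to make $A$ very negative on that component. Appendix~\ref{app:negative} does this with a matrix of rank two, for which \eqref{eq:square} can be read off from the quadratic formula.

For comparison, the proof in \cite{WG26} rests on an expansion of $\beta^\Phi$ in primal coordinates. That expansion is assembled from three further computations: the transformation rule for gradients, the derivative of a generalized eigenvalue, and a formula for $\nabla^3\Phi^*$. The proof then normalizes the metric by an affine change of variables and finds a direction by a connectedness argument on the sphere. Finally, it chooses $\nabla^3L$ to minimize the expansion. In our proof, a polarization identity replaces the argument on the sphere, and the other steps disappear.

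\subsection{From saddles to minima}\label{sec:convex}

The construction in \cite{WG26} can be arranged to have a positive definite Hessian at $x^\star$, although its statement does not require this. Our example recovers that feature too. Adding a multiple of the potential to the loss shifts the sharpness by a constant and adds an affine term to $F$, and $\beta^\Phi$ detects neither change.

\begin{corollary}[A strongly convex loss with $\beta^\Phi<0$]\label{cor:convex}
Under the hypotheses of Theorem~\ref{thm:negative}, for every $S>0$ there is a smooth, globally strongly convex loss with minimizer $x^\star$ and bounded third derivative such that $S^\Phi(x^\star)=S$ and $\beta^\Phi(z^\star)<0$.
\end{corollary}

The proof is in Appendix~\ref{app:convex}. Appendix~\ref{app:example} gives a closed-form instance of Theorem~\ref{thm:negative}, in which $\alpha^\Phi>0>\beta^\Phi$ along entire trajectories.

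\section{Conclusion and future work}

Quadratic losses account for both results of \cite{WG26}. A positive definite Hessian can be absorbed into the coordinates, which gives gradient descent. An indefinite Hessian can reverse the sign of the stabilization coefficient, with no help from the third derivative of the loss.

Our arguments do not explain why $\beta^\Phi$ stays positive in the neural network experiments of \cite{WG26}. Formula \eqref{eq:square} suggests measuring how much of $w$ lies in directions of negative curvature during training.

\appendix

\section{Deferred proofs}

\subsection{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

For $z=z^\star+By$, the chain rule and \eqref{eq:quad} give
\[
z^\star+B\bigl(y-\eta\nabla\widehat L(y)\bigr)=z-\eta BB^\top\bigl(\nabla\Phi^*(z)-x^\star\bigr)=z-\eta F(z). \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:negative}}\label{app:negative}

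Let $T=D^3\Phi^*(z^\star)$. Lengths and orthogonality refer to the inner product $\ip{\cdot}{M(z^\star)\,\cdot}$.

\paragraph{Two directions}
We have $T\neq0$. Otherwise $M$ would have zero derivative at $z^\star$, and then $G(x)=M(\nabla\Phi(x))^{-1}$ would have zero derivative at $x^\star$. A symmetric trilinear form is determined by its diagonal, so $T[a,a,a]\ne0$ for some $a$. Since $n\ge2$, there is a vector $b$ orthogonal to $a$ and of the same length. By symmetry of $T$,
\[
2T[a,a,a]=T[a+b,a+b,a-b]+T[a-b,a-b,a+b]+2T[b,b,a].
\]
Some term on the right is nonzero, and in each term the repeated vector is orthogonal to the last one. After normalizing, we have orthonormal vectors $r,s$ with $T[r,r,s]\ne0$.

\paragraph{The loss}
Let $K>0$, and take the quadratic \eqref{eq:quad} with
\[
A=S\,rr^\top-K\,ss^\top .
\]
Write $m_{rr}(z)=\ip{r}{M(z)r}$, and likewise $m_{rs}$ and $m_{ss}$. The matrix $AM(z)$ has its range in $\operatorname{span}\{r,s\}$, so its eigenvalues are $n-2$ zeros together with those of its restriction to this plane,
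\[
\begin{pmatrix} S\,m_{rr} & S\,m_{rs}\\ -K\,m_{rs} & -K\,m_{ss}\end{pmatrix}.
\]
At $z^\star$ this is $\operatorname{diag}(S,-K)$. By \eqref{eq:dual}, the mirror sharpness at $x^\star$ is the simple eigenvalue $S$, and $r$ is the vector in the definition of $\beta^\Phi$. Near $z^\star$, the sharpness is the larger eigenvalue of the $2\times 2$ matrix:
\[
\St=\tfrac12\Bigl(Sm_{rr}-Km_{ss}+\sqrt{(Sm_{rr}+Km_{ss})^2-4SK\,m_{rs}^2}\Bigr)
=S\,m_{rr}+O\bigl(\|z-z^\star\|^2\bigr).
\]
The last step holds because $m_{rs}$ is $C^1$ and vanishes at $z^\star$.

\paragraph{The sign}
Put $w=\nabla m_{rr}(z^\star)=\nabla^3\Phi^*(z^\star)[r,r]$. The last display gives $\nabla\St(z^\star)=Sw$, and \eqref{eq:quad} gives $D^2F(z^\star)[r,r]=Aw$. Hence
\[
\beta^\Phi(z^\star)=S\ip{w}{Aw}=S\bigl(S\,T[r,r,r]^2-K\,T[r,r,s]^2\bigr),
\]
which is negative for large $K$. \qed

\subsection{Proof of Corollary~\ref{cor:convex}}\label{app:convex}

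Let $L_0$ be the quadratic just constructed. Fix $c>K$ and put $L_1=L_0+cD_\Phi(\cdot,x^\star)$. This adds $cG(x)$ to the Hessian, so it adds $c$ to $\St$ and leaves $r$ unchanged. It also adds $c(z-z^\star)$ to $F$, which leaves $D^2F$ unchanged. So $\beta^\Phi(z^\star)$ is the same for $L_1$ as for $L_0$. The generalized eigenvalues at $x^\star$ now lie in $\{S+c,\,c,\,c-K\}$, and thus $\nabla^2L_1(x^\star)\succ0$. The loss $L_2=\frac{S}{S+c}L_1$ has sharpness $S$ at $x^\star$, and its coefficient is that of $L_1$ multiplied by $(S/(S+c))^2$, which is still negative.

The third-order Taylor polynomial of $L_2(x^\star+d)$ is $q(d)+p(d)$, where $q$ is a positive definite quadratic form and $p$ is a homogeneous cubic. Take a smooth, compactly supported $\chi$ that equals $1$ near $0$, and set
\[
L(x^\star+d)=q(d)+\varepsilon^3(\chi p)(d/\varepsilon).
\]
The second term equals $p(d)$ near $0$. Its third derivative is bounded, and its Hessian is $O(\varepsilon)$ uniformly on $E$. For small $\varepsilon>0$, the loss $L$ is therefore strongly convex with minimizer $x^\star$.

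Finally, $L$ and $L_2$ have the same derivatives through order three at $x^\star$. They thus share $S^\Phi(x^\star)$, $r$ and $D^2F(z^\star)$. Their Hessians differ by $o(\|d\|)$. By the maximum defining $S^\Phi$, so do their sharpnesses, and so they also share $\nabla\St(z^\star)$. Hence $L$ has the same negative coefficient as $L_2$. \qed

\section{Concrete example of Theorem~\ref{thm:negative}}\label{app:example}

On $\R^2$, take the hypentropy potential of \cite{GHS19}, for which $x_i=\gamma\sinh z_i$ with $\gamma>0$, and take the loss
\[
L(x)=x_1x_2 .
\]
Write $m_i=\gamma\cosh z_i$. Then $M=\operatorname{diag}(m_1,m_2)$ and $F=(x_2,x_1)$, and \eqref{eq:dual} gives $\St=\sqrt{m_1m_2}$ and $r_i=(2m_i)^{-1/2}$. Differentiating,
\[
\nabla\St=\St\cdot\Bigl(\frac{x_1}{2m_1},\frac{x_2}{2m_2}\Bigr),\qquad
D^2F[r,r]=\Bigl(\frac{x_2}{2m_2},\frac{x_1}{2m_1}\Bigr).
\]
At every point, we obtain
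\[
\beta^\Phi=\frac{x_1x_2}{2\St},\qquad \alpha^\Phi=-(m_1+m_2)\,\frac{x_1x_2}{2\St}.
\]
So $\alpha^\Phi>0>\beta^\Phi$ throughout the quadrant $x_1>0>x_2$. There, a step of \eqref{eq:MD} with any $\eta>0$ increases $z_1$ and decreases $z_2$, so the iterates never leave the quadrant. Multiplying $L$ by a positive constant preserves these signs and can place any chosen point of the quadrant at sharpness $2/\eta$.

\end{document}
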